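\documentclass{article}
\usepackage[scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde P}
\DeclareMathOperator*{\Median}{Median}

\title{On the Minimax Rate of Conditional Value-at-Risk Learning\\
under Heavy Tails, Dependence and Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

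\begin{abstract}
We study the minimax excess Conditional Value-at-Risk (CVaR) for loss classes of pseudo-dimension $d$ whose $(1+\lambda)$-th moments are at most $M$. The $n$ observations are $\beta$-mixing, and an adaptive adversary replaces a fraction $\varepsilon$ of them. For $0<\lambda\le1$ and tail level $\alpha$, we show that the rate is
$\alpha^{-1}M^{1/(1+\lambda)}\min\{\alpha,u_n+\varepsilon\}^{\lambda/(1+\lambda)}$,
where $u_n$ solves an explicit equation in the mixing rate. The upper and lower bounds match up to universal constants for independent data and for all polynomial and stretched-exponential mixing rates. For an arbitrary rate they match up to a power of $\log\log n$. The only restriction on the confidence level is necessary up to a logarithm. This closes the logarithmic gaps left by Mulumudi, Manupriya, Aminian and Raj, corrects their rate for dependent data, and extends the theory to long-range dependence and to $\lambda>1$. One estimator attains all the upper bounds without knowing $d$, $\varepsilon$ or the mixing rate. The main tool is a multiscale coupling inequality for localized empirical processes.
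\end{abstract}

\section{Introduction}

The Conditional Value-at-Risk of a decision is its average loss on the worst $\alpha$-fraction of outcomes. When losses are heavy-tailed, much of this average may come from events that a sample contains only a few times. Dependence makes such events arrive in clusters, and an adversary can erase them. The basic statistical question is how rare an event can be before a learner loses track of it.

Mulumudi, Manupriya, Aminian and Raj \cite{MMAR} study this question for classes of pseudo-dimension $d$ under a $(1+\lambda)$-th moment bound. Their bounds on the excess risk, at confidence $1-\delta$, have the form $\alpha^{-1}M^{1/(1+\lambda)}u^{\lambda/(1+\lambda)}$. For independent data, their Theorem~3.2 states an upper bound with $u=(d\log n+\log(1/\delta))/n$, while their hypercube lower bound has $u$ of order $d/n$. For mixing coefficients at most $c_0e^{-c_1k^\gamma}$, their Theorem~3.4 multiplies both by $\log n$, whatever the value of $\gamma$. Their Theorem~4.3 treats an oblivious adversary acting on independent data. We find the correct value of $u$ in a model that allows dependence and adaptive contamination together.

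\medskip
\noindent\textbf{Contributions:}
\begin{itemize}
\item \textbf{The minimax rate (Section~\ref{sec:main}).} Theorem~\ref{thm:main} gives the joint dependence on $n,d,\delta,\alpha,\varepsilon,M$ and the mixing rate. The estimator uses only $M$, $\lambda$ and $\delta$.
\item \textbf{Exact logarithms and long-range dependence (Section~\ref{sec:rates}).} At constant confidence, $u$ has order $(d/n)\log(n/d)$ for independent data and $(d/n)\log^{1+1/\gamma}(n/d)$ under stretched-exponential mixing. Under mixing at rate $k^{-r}$, for any $r>0$, it has order $(d/n)^{r/(r+1)}$, with no logarithm.
\item \textbf{Higher moments (Section~\ref{sec:higher}).} For $\lambda>1$ the same estimator is optimal in all three families, except possibly at the single exponent $r=(\lambda+1)/(\lambda-1)$, where the rate changes form.
\item \textbf{Limits of robustness (Section~\ref{sec:limits}).} The lower bounds use stationary processes that obey the prescribed mixing rate at every lag. We also show that a sample shorter than the mixing time at level about $\delta$ gives no guarantee, and that plain empirical CVaR minimization cannot attain the rate.
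\end{itemize}

\subsection{Related Work}

The closest work is \cite{MMAR}. From it we take the setting and the idea of applying truncation and a median of means to the Rockafellar--Uryasev objective. Holland and Haress \cite{HH} study CVaR learning with finite variance. Bartl and Eckstein \cite{BE} give an optimal robust estimator of the CVaR of one loss with finite variance, and extend it to geometric mixing. Lovas and Tukora \cite{LT} prove upper bounds for medians of means, including CVaR estimators, under the weaker condition of strong mixing. Their range of confidence levels is essentially ours. Their error exponent under a general moment bound is $\frac12\min\{r,1\}\frac{\lambda}{1+\lambda}$, against $\frac r{r+1}\frac\lambda{1+\lambda}$ here for $\lambda\le1$, and their uniform bound requires uniform accuracy inside each block.

For independent data, robust uniform mean estimation is developed in \cite{LM,Minsker,OR}. These methods, combined with localized entropy bounds \cite{GK}, supply the techniques for our upper bound in the independent case. Lemma~\ref{lem:blocks} adapts the localized entropy argument. Lemma~\ref{lem:median} combines the counting argument of Lugosi and Mendelson \cite{LM} with coupling as in \cite{LO}.

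Blocking and coupling for $\beta$-mixing sequences go back to \cite{Berbee,Yu}. Block lengths that vary with the scale are used in \cite{DMR,DM} under bracketing conditions, which finite pseudo-dimension does not supply quantitatively. The repeated removal of small gaps recalls the Cantor-type blocking of \cite{MPR}. The exponents of our polynomial rates occur in upper bounds for sums \cite{Rio} and for bracketed classes \cite{DM}, and the threshold $r=(\lambda+1)/(\lambda-1)$ is classical for the central limit theorem. Our lower bounds combine rare large losses, as in \cite{DLLO,MMAR}, with the effect that forces a logarithm in the size of $\epsilon$-nets \cite{KPW}.

\section{Background and Problem Formulation}

\subsection{Conditional Value-at-Risk}

Let $\cH$ be a hypothesis class, taken countable for measurability. Let $f_h=\ell(h,\cdot)\ge0$ be the loss of $h$, defined on a standard Borel space with law $P$. Write $Pf=\int f\,dP$. For $\alpha\in(0,1]$, the CVaR of $h$ is \cite{RU}
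\[
R_\alpha(h)=\inf_{\theta\ge0}\Big\{\theta+\frac1\alpha P(f_h-\theta)_+\Big\}.
\]
Negative $\theta$ may be omitted because $f_h\ge0$. The excess risk of $h$ is $R_\alpha(h)-\inf_{\cH}R_\alpha$.

\subsection{Setup, Notation and Assumptions}

Throughout, $p=1+\lambda>1$, $0<\delta\le1/8$ and $t=\log(1/\delta)$.

\begin{assumption}[Moments and complexity]\label{as:moment}
$Pf_h^p\le M$ for every $h$, and $\{f_h:h\in\cH\}$ has pseudo-dimension at most $d$, where $d\ge1$.
\end{assumption}

\begin{assumption}[Mixing]\label{as:mix}
$(Z_i)_{i\in\mathbb Z}$ is strictly stationary with marginal $P$, and $\beta(k)\le b(k)$ for $k\ge1$. Here $\beta(k)\in[0,1]$ is the total variation distance between the joint law of $((Z_i)_{i\le0},(Z_i)_{i\ge k})$ and the product of its two marginals. The \emph{profile} $b$ is nonincreasing and tends to zero.
\end{assumption}

\begin{assumption}[Adaptive contamination]\label{as:cont}
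The learner sees $\widetilde Z_1,\dots,\widetilde Z_n$, which differ from $Z_1,\dots,Z_n$ in at most $\varepsilon n$ positions. The positions and the new values may depend on the whole sample.
\end{assumption}

The \emph{minimax excess risk} $\cE_n$ is the infimum of all $\eta$ with the following property. For every loss class of pseudo-dimension at most $d$ there is a learner, possibly randomized and with output in $\cH$, whose excess risk is at most $\eta$ with probability at least $1-\delta$ under every process and adversary allowed above.

For $0<u\le1$ define the nonincreasing functions
\[
\tau(u)=\min\{k\ge1:b(k)\le u\},\qquad
\Lambda(u)=\sup_{u\le x\le1}\tau(x)\log\frac{ex}{u},\qquad
\Gamma(u)=d\Lambda(u)+t\tau(u).
\]
The \emph{critical mass} is
\[
u_n=\inf\big(\{u\in(0,1]:\Gamma(u)\le nu\}\cup\{1\}\big)\in[1/n,1].
\]

\begin{definition}
The profile is \emph{regular} if $\tau=\max\{1,\lceil\psi\rceil\}$ for a nonincreasing $\psi:(0,1]\to[0,\infty)$ such that $y\mapsto\psi(e^y)$ is log-concave.
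\end{definition}

The profiles $0$, $\one\{k\le k_0\}$, $c_0e^{-c_1k^\gamma}$ and $c_0k^{-r}$ are regular for all positive values of the parameters, $k_0$ being an integer. Take $\psi(x)$ to be $0$, $(k_0+1)\one\{x<1\}$, $(\log_+(c_0/x)/c_1)^{1/\gamma}$ and $(c_0/x)^{1/r}$, respectively.

\section{Generalization in CVaR}

\subsection{The Minimax Rate}\label{sec:main}

\paragraph{The estimator.}
Put $m=\lceil450\log(6/\delta)\rceil$ and $s=\lfloor n/(2m)\rfloor$. For $1\le j\le m$, let $\tP_j$ be the empirical measure of the $\widetilde Z_i$ with $2(j-1)s<i\le(2j-1)s$. In each of these windows, cap the loss at the highest level compatible with twice the moment bound:
\[
T_j(h)=\sup\{T\ge0:\tP_j(f_h\wedge T)^p\le2M\}\in(0,\infty].
\]
Using the lower median, set
\[
\widehat R_\alpha(h)=\inf_{\theta\ge0}\Big\{\theta+\frac1\alpha\Median_{1\le j\le m}\tP_j\big(f_h\wedge T_j(h)-\theta\big)_+\Big\}.
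\]
Let $\widehat h$ minimize $\widehat R_\alpha$ to within $M^{1/p}/n$. Our upper bounds assume
\begin{equation}\label{eq:size}
n\ge2m\,\tau(\delta/180).
\end{equation}

\begin{theorem}[Minimax rate for heavy-tailed CVaR]\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for $1<p\le2$. Let $\kappa=1$ if $b$ is regular, and $\kappa=(1+\log_2\log(en))^3$ otherwise.

\smallskip\noindent
(a) Under Assumptions~\ref{as:moment}--\ref{as:cont} and \eqref{eq:size}, with probability at least $1-\delta$, for all $\alpha\in(0,1]$,
\[
\sup_{h\in\cH}|\widehat R_\alpha(h)-R_\alpha(h)|\le C\,\frac{M^{1/p}}\alpha\min\{\alpha,\kappa u_n+\varepsilon\}^{1-1/p},
\]
and the excess risk of $\widehat h$ obeys the same bound.

\smallskip\noindent
(b) For every profile, every $n$ and every $\alpha\in(0,1]$,
\[
\cE_n\ge c\,\frac{M^{1/p}}\alpha\min\{\alpha,u_n+\varepsilon\}^{1-1/p}.
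\]
\end{theorem}

\paragraph{Discussion.}
The function $\Lambda$ records a trade-off. A process may spend a fraction $x$ of its time in clusters of length $\tau(x)$. That part of the sample space has room for $x/u$ disjoint events of mass $u$, and searching among them costs $\log(ex/u)$. Longer clusters therefore leave less room to search. Blocking at one scale charges the longest cluster and the largest search together, and gives $\tau(u)\log(e/u)$ in place of $\Lambda(u)$. Appendix~\ref{ap:max} develops the inequality that avoids this loss. Parts (a) and (b) are proved in Appendices~\ref{ap:upper} and~\ref{ap:lower}.

\subsection{Rates for Independent and Dependent Data}\label{sec:rates}

\begin{corollary}\label{cor:rates}
Let $1<p\le2$, $n\ge d+t$ and $L=\log(en/(d+t))$. Under \eqref{eq:size},
\begin{equation}\label{eq:rate}
\cE_n\asymp\frac{M^{1/p}}\alpha\min\{\alpha,u_n+\varepsilon\}^{1-1/p}
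\end{equation}
for each profile below. The entries are orders of magnitude, with constants depending only on $c_0,c_1,\gamma,r$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
b(k)&\tau(u)&\Lambda(u)&u_n\\\hline
0\ \text{(i.i.d.)}&1&\log(e/u)&(dL+t)/n\\
c_0e^{-c_1k^\gamma}&\log^{1/\gamma}(e/u)&\log^{1+1/\gamma}(e/u)&L^{1/\gamma}(dL+t)/n\\
c_0k^{-r}&u^{-1/r}&u^{-1/r}&\big((d+t)/n\big)^{r/(r+1)}
\end{array}
\]
For independent data, \eqref{eq:rate} holds without \eqref{eq:size}.
\end{corollary}

\paragraph{Discussion.}
For independent data, the factor $\log n$ in \cite[Theorem~3.2]{MMAR} can be reduced to $\log(en/d)$ and no further. For stretched-exponential mixing, dependence costs $L^{1/\gamma}$. If $\gamma>1$, this improves the rate stated in \cite[Theorem~3.4]{MMAR}. If $\gamma<1$, no learner attains that rate under Assumptions~\ref{as:moment} and~\ref{as:mix}. The last row includes the non-summable case $r\le1$. Condition~\eqref{eq:size} allows $t\lesssim n^{\gamma/(1+\gamma)}$ in the second row and $\delta\gtrsim((\log n)/n)^r$ in the third.

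\subsection{Higher Moments}\label{sec:higher}

For $p>2$, events more frequent than $u_n$ can dominate the error. Put
\[
\cD=\{\alpha2^{-i}:i=0,1,\dots\}\cap(u_n,1],\qquad a(x)=x^{1/2-1/p}\sqrt{\Gamma(x)/n}.
\]
Empty sums and maxima are zero.

\begin{theorem}[Higher moments]\label{thm:higher}
Let $p>2$, let $b$ be regular, and assume \eqref{eq:size}. With $a_0=\min\{\alpha,u_n+\varepsilon\}^{1-1/p}$,
\[
c\,\frac{M^{1/p}}\alpha\Big(a_0+\max_{x\in\cD}a(x)\Big)\le\cE_n\le C_p\frac{M^{1/p}}\alpha\Big(a_0+\sum_{x\in\cD}a(x)\Big).
\]
The upper bound is attained by $\widehat h$.
\end{theorem}

\begin{corollary}\label{cor:higher}
Let $p>2$ and $u_n<\alpha$, and assume \eqref{eq:size}. For independent data, for stretched-exponential mixing, and for polynomial mixing with $r>p/(p-2)$,
\[
\cE_n\asymp\Big(\frac M\alpha\Big)^{1/p}\sqrt{\frac{\Gamma(\alpha)}{n\alpha}}+\frac{M^{1/p}}\alpha\min\{\alpha,\varepsilon\}^{1-1/p}.
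\]
For polynomial mixing with $r<p/(p-2)$, the rate is \eqref{eq:rate}. The constants depend only on $p$ and the parameters of the profile.
\end{corollary}

\section{Limits of Robustness}\label{sec:limits}

All the lower bounds above follow from parts (i) and (ii) of the next result.

\begin{proposition}[Lower bounds]\label{prop:lower}
For every $p>1$ and every profile, with a universal $c>0$:
\begin{enumerate}
\item[(i)] $\cE_n\ge c\,\alpha^{-1}M^{1/p}u^{1-1/p}\min\{1,\sqrt{\Gamma(u)/(nu)}\}$ for all $0<u\le\alpha$;
\item[(ii)] $\cE_n\ge c\,\alpha^{-1}M^{1/p}\min\{\alpha,\varepsilon\}^{1-1/p}$;
\item[(iii)] if $\delta\le1/32$ and $2n\le\tau(32\delta)$, then $\cE_n\ge(M/\alpha)^{1/p}$.
\end{enumerate}
\end{proposition}

Every hypothesis has risk $O((M/\alpha)^{1/p})$. Part (iii) thus shows that \eqref{eq:size} is necessary for any nontrivial guarantee, up to constants and the factor $m\asymp\log(1/\delta)$.

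\paragraph{Remark (the estimator must change).}
Theorem~3.2 of \cite{MMAR} is stated for the plain empirical CVaR minimizer, which cannot have a logarithmic dependence on $\delta$. Take $M=1$, independent Bernoulli variables $Z_i$ of mean $(2n)^{-p}$, and the losses $f_1(z)=2nz$ and $f_2=1$. For fixed $\alpha$, $R_\alpha(1)\to0$ and $R_\alpha(2)=1$. With probability of order $n^{-\lambda}$ some $Z_i$ equals $1$. The empirical CVaR of $f_1$ is then at least $2$, so $f_2$ is selected. The excess risk is of constant order at a confidence level where the stated bound tends to zero. The same mechanism appears in \cite{BE} and in the instability example of \cite{MMAR}.

\section{Conclusion}

For $0<\lambda\le1$, complexity, confidence and dependence enter the minimax excess CVaR through one critical mass $u_n$, to which the contamination level is added. Three gaps remain: a power of $\log\log n$ for irregular profiles, a logarithm in Theorem~\ref{thm:higher} when many scales contribute equally (as at $r=p/(p-2)$), and the factor $\log(1/\delta)$ in \eqref{eq:size}. The lower bounds concern the worst class of a given pseudo-dimension. We make no claim about the cost of computing $\widehat h$.

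\appendix

\section{A Multiscale Maximal Inequality}\label{ap:max}

The standard facts (F1)--(F4) used below are stated in Appendix~\ref{ap:aux}. Each class to which we apply the results of this section is indexed by $h\in\cH$ and at most one real parameter, on which it depends continuously. Its suprema are therefore measurable.

A class $\cG$ of $[0,1]$-valued functions has \emph{level} $v>0$ if $\sup_gPg^2\le v$ and
\begin{equation}\label{eq:entropy}
\log\mathcal N(\cG,L_2(Q),\rho)\le Ad\log(e/\rho)\qquad(0<\rho\le1)
\end{equation}
for every finitely supported probability measure $Q$. Constants in this section depend only on $A\ge1$. Write
\[
\Psi(l,x)=\sqrt{nv\,dl\log(1+x/v)}+dl\log(1+x/v).
\]

\begin{lemma}[Independent blocks with rare marks]\label{lem:blocks}
Consider at most $n$ pairs $(Y_i,I_i)$ with $Y_i\sim P$, $I_i\in\{0,1\}$ and $\E I_i\le x$. Suppose they are partitioned into independent blocks of size at most $l$. If $\cG$ has level $v$, then
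\[
\E\sup_g\Big|\sum_i\big(I_ig(Y_i)-\E I_ig(Y_i)\big)\Big|\le C\Psi(l,x).
\]
\end{lemma}

\begin{proof}
Let $\phi_j(g)\in[0,l]$ be the sum of $I_ig(Y_i)$ over block $j$. With independent random signs $\zeta_j$, put
\[
\mathfrak R=\E\sup_g\Big|\sum_j\zeta_j\phi_j(g)\Big|,\qquad\sigma^2=\sup_g\sum_j\phi_j(g)^2,\qquad N=\sum_iI_i.
\]
By symmetrization it suffices to bound $\mathfrak R$. If $N>0$, let $Q$ be the empirical measure of the marked points. Cauchy--Schwarz gives
\[
\sum_j(\phi_j(g)-\phi_j(g'))^2\le lN\|g-g'\|_{L_2(Q)}^2,\qquad\sigma^2\le lN.
\]
Conditionally on the pairs, Dudley's bound and \eqref{eq:entropy} give
\[
\E_\zeta\sup_g\Big|\sum_j\zeta_j\phi_j(g)\Big|\le C\int_0^\sigma\sqrt{d\log(e\sqrt{lN}/\rho)}\,d\rho\le C\sqrt{d\sigma^2\log(1+lN/\sigma^2)},
\]
where the bound is read as zero if $\sigma=0$. Next, $\sum_j\E\phi_j(g)^2\le lnv$, and $y\mapsto y^2$ is $2l$-Lipschitz on $[0,l]$. Symmetrization and contraction therefore give $\E\sigma^2\le l(nv+8\mathfrak R)$. The function $(y,z)\mapsto y\log(1+z/y)$ is jointly concave and nondecreasing in each variable. Jensen's inequality and $\E N\le nx$ now yield
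\[
\mathfrak R^2\le Cdl(nv+8\mathfrak R)\log(1+x/v).
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

A \emph{segment} is a random vector distributed as a string of consecutive $Z_i$. For a bounded class $\cG$, let $\Phi_\cG(l)$ be the supremum of
\[
\E\sup_g\Big|\sum_i(g(Y_i)-Pg)\Big|
\]
over all concatenations $(Y_i)$ of independent segments, each of length at most $l$, with total length at most $n$.

\begin{proposition}[Multiscale coupling]\label{prop:multi}
Let $\cG$ have level $v$, and let $0<x_0<\dots<x_J\le1\le x_{J+1}$. Put
\[
w_j=\tau(x_j)\log(1+x_{j+1}/v),\qquad W=\Big(\sum_{j=0}^Jw_j^{1/3}\Big)^3.
\]
Then $\Phi_\cG(n)\le C(nx_0+\sqrt{nvdW}+dW)$.
\end{proposition}

\begin{proof}
\emph{One change of scale.} For integers $l,k\ge1$ and $\nu\ge2$, and $x\ge b(k)$, we claim that
\begin{equation}\label{eq:rec}
\Phi_\cG(l)\le\frac\nu{\nu-1}\Big(\Phi_\cG(\nu k)+\min\{nx,C\Psi(l,x)\}\Big).
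\end{equation}
Take a concatenation allowed in $\Phi_\cG(l)$. Cut each segment into consecutively numbered pieces of length $k$, the last possibly shorter. For each residue $a$ modulo $\nu$, delete the pieces whose number is congruent to $a$. Let $S_a(g)$ be the sum of $g(Y_i)-Pg$ over the surviving sites. Each site survives for exactly $\nu-1$ residues, so the full sum equals $(\nu-1)^{-1}\sum_aS_a(g)$.

Fix $a$. Within a segment, the survivors form runs of length at most $\nu k$, separated by $k$ deleted sites. Apply (F1) to these runs, using independent auxiliary randomness in different segments. This gives variables $Y_i^*$ whose runs are all independent, with $\E I_i\le x$ for $I_i=\one\{Y_i\ne Y_i^*\}$. Summing over survivors,
\[
S_a(g)=\sum_i(g(Y_i^*)-Pg)+\sum_iI_i\big(g(Y_i)-g(Y_i^*)\big).
\]
The expected supremum of the absolute value is at most $\Phi_\cG(\nu k)$ for the first sum and at most $nx$ for the second. Moreover, $\E I_ig(Y_i)=\E I_ig(Y_i^*)$, because $Y_i$ and $Y_i^*$ have the same law and agree when $I_i=0$. The second sum is thus a difference of two centered sums. Lemma~\ref{lem:blocks} applies to each, with the original segments as blocks. This proves \eqref{eq:rec}.

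\emph{Iteration.} Let $S=W^{1/3}$, $\nu_j=1+\lceil Sw_j^{-1/3}\rceil$ and $l_j=\nu_j\tau(x_j)$. Then
\[
\prod_j\frac{\nu_j}{\nu_j-1}\le\exp\Big(\sum_jw_j^{1/3}/S\Big)=e,\qquad\nu_jw_j\le3Sw_j^{2/3}.
\]
Use \eqref{eq:rec} to pass from $n$ to $l_0$ at cost $nx_0$, and then from $l_j$ to $l_{j+1}$ at cost $C\Psi(l_j,x_{j+1})$ for $j<J$. Lemma~\ref{lem:blocks} with every $I_i=1$ gives $\Phi_\cG(l_J)\le C\Psi(l_J,x_{J+1})$. Hence
\[
\Phi_\cG(n)\le enx_0+C\sum_{j=0}^J\big(\sqrt{nvd\,\nu_jw_j}+d\nu_jw_j\big).
\]
Finally, $\sum_j\sqrt{\nu_jw_j}\le\sqrt{3W}$ and $\sum_j\nu_jw_j\le3W$.
\end{proof}

\begin{lemma}[Choice of scales]\label{lem:scales}
Let $0<u\le1$ and $v\ge u$. Take $x_j=ue^{2^j-1}$, with $J$ the last index such that $x_J\le1$. Then $W\le2(1+\log_2\log(e/u))^3\Lambda(u)$. If $b$ is regular, then $W\le C\Lambda(u)$ with a universal $C$.
\end{lemma}

\begin{proof}
We have $w_j\le2^{j+1}\tau(x_j)$ and $2^j\tau(x_j)=\tau(x_j)\log(ex_j/u)\le\Lambda(u)$. Since $2^J\le\log(e/u)$, the first claim follows.

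For the second, write $\psi_j=\psi(x_j)$, so that $\psi_j\le\tau(x_j)\le1+\psi_j$. First, $\sum_{j\le J}2^{j/3}\le C2^{J/3}\le C\Lambda(u)^{1/3}$. This suffices if $\psi_0=0$. Otherwise let $i\le J$ be the last index with $\psi_i\ge\psi_0/e$, so that $2^i\psi_0\le e\Lambda(u)$. For $i<j\le J$, log-concavity and $\psi_{i+1}<\psi_0/e$ give
\[
\psi_j\le\psi_0\exp\Big(-\frac{2^j-1}{2^{i+1}-1}\Big)\le\psi_0\exp(-2^{j-i-1}).
\]
Using $\psi_j\le\psi_0$ for $j\le i$, we get $\sum_j(2^j\psi_j)^{1/3}\le C(2^i\psi_0)^{1/3}\le C\Lambda(u)^{1/3}$.
\end{proof}

Let $P_s$ be the empirical measure of a clean segment of length $s$.

\begin{lemma}[A single function]\label{lem:single}
If $0\le g\le1$, $Pg^2\le v$ and $0<u\le1$, then
\[
\E|P_sg-Pg|\le u+2\sqrt{V/s},\qquad V=v+\sum_{1\le k<\tau(u)}\min\{v,b(k)\}.
\]
\end{lemma}

\begin{proof}
We have $\operatorname{Cov}(g(Z_0),g(Z_k))\le\min\{v,b(k)\}$. A sum over $l\le\tau(u)$ consecutive sites therefore has variance at most $2lV$. Cut the segment into pieces of length $\tau(u)$, and apply (F1) separately to the odd and the even pieces. If one family contains $s'$ sites, its centered sum has expected absolute value at most $us'+\sqrt{2Vs'}$. Add the two bounds and divide by $s$.
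\end{proof}

For a bounded class define
\[
\mathrm{dev}(\cG)=\Phi_\cG(n)/n+\sup_g\E|P_sg-Pg|.
\]
This quantity is homogeneous under scaling and subadditive under sums of classes.

\begin{lemma}[Most windows are accurate]\label{lem:median}
Assume \eqref{eq:size}. Let $\cG$ take values in $[0,B]$, with $\mathrm{dev}(\cG)\le\eta$ for some $\eta>0$. With probability at least $1-\delta/3$, every $g\in\cG$ satisfies
$|\tP_jg-Pg|\le990\eta+120B\varepsilon$
for all but at most $2m/15$ indices $j$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:size} gives $s\ge n/(4m)$ and $b(s)\le\delta/180$. By (F1), couple the $m$ clean windows to independent copies. By Markov's inequality, at most $m/30$ windows differ from their copies, except with probability $\delta/6$.

Let $D_j(g)$ be the average of $g-Pg$ over the $j$-th copy. Put $\chi(y)=\min\{1,|y|/(990\eta)\}$ and $U=\sup_g\sum_j\chi(D_j(g))$. Symmetrization, contraction and desymmetrization give
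\[
\E U\le\frac m{990}+\frac8{990\eta}\E\sup_g\Big|\sum_jD_j(g)\Big|\le\frac m{990}+\frac{8n}{990s}\le\frac m{30}.
\]
Changing one copy changes $U$ by at most $1$, so $\Prob(U>2m/30)\le e^{-m/450}\le\delta/6$. For every $g$, at most $U$ indices have $|D_j(g)|>990\eta$.

Whatever the adversary does, at most $m/30$ windows contain more than $30\varepsilon n/m$ altered points. In the other windows, contamination moves an average by at most $120B\varepsilon$. In total we have excluded at most $4m/30$ windows for each $g$.
\end{proof}

We call a window \emph{good for $g$} if it satisfies the inequality of this lemma. On the relevant events, at least $3m/5$ windows are simultaneously good for any three functions.

\section{Proofs of the Upper Bounds}\label{ap:upper}

By scaling, assume $M=1$, and put $\theta_0=\alpha^{-1/p}$. We use repeatedly that $(y-\theta)_+\le y^p\theta^{1-p}$ for $y\ge0$ and $\theta>0$. Since $\tP_j(f_h\wedge T_j(h))^p\le2$, the choice $\theta=\theta_0$ shows that always
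\begin{equation}\label{eq:trivial}
R_\alpha(h),\ \widehat R_\alpha(h)\in[0,3\theta_0].
\end{equation}
The excess risk of $\widehat h$ is at most $2\sup_h|\widehat R_\alpha(h)-R_\alpha(h)|+1/n$. Since $1/n\le\alpha^{-1}\min\{\alpha,u_n\}^{1-1/p}$, it suffices to bound the supremum.

\subsection{Replacing the Random Caps}\label{ap:caps}

Let $p>1$ and $2\kappa u_n+\varepsilon\le u\le1$. Then $\kappa\Gamma(u)\le\kappa\Gamma(2u_n)\le nu$, and $u\ge1/n$. Let $\cG$ have level $v\ge u$. Lemma~\ref{lem:scales} gives $dW\le Cnu$. In Lemma~\ref{lem:single} we have $V/s\le Cv\tau(u)t/n\le Cuv$. Together with Proposition~\ref{prop:multi}, this yields $\mathrm{dev}(\cG)\le C\sqrt{uv}$. As $\varepsilon\le u$, the accuracy in Lemma~\ref{lem:median} is at most $C_1\sqrt{uv}$, where $C_1\ge1$ depends only on $A$.

By (F2), all classes below satisfy \eqref{eq:entropy} with one constant $A$. It is universal for $p\le2$ and depends only on $p$ otherwise. Set
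\[
v_*=C_1^2u,\qquad B=v_*^{-1/p},\qquad\bar f_h=f_h\wedge B.
\]
For a class of level $v_*$, good windows then have accuracy $v_*$.

The class $\cG_1=\{(\bar f_h/B)^p:h\in\cH\}$ has level $v_*$, since $Pg^2\le Pg\le B^{-p}$. In a window good for $(\bar f_h/B)^p$ we have $\tP_j\bar f_h^{\,p}\le1+v_*B^p=2$. Hence $T_j(h)\ge B$, and for all $\theta\ge0$,
\begin{equation}\label{eq:cap}
0\le\tP_j(f_h\wedge T_j(h)-\theta)_+-\tP_j(\bar f_h-\theta)_+\le\tP_j(f_h\wedge T_j(h)-B)_+\le2v_*B.
\end{equation}
In the same way,
\begin{equation}\label{eq:bias}
0\le P(f_h-\theta)_+-P(\bar f_h-\theta)_+\le v_*B.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Take $u=2\kappa u_n+\varepsilon$. For $\alpha\le u$, the claim follows from \eqref{eq:trivial}. We may therefore assume $u<1$ and use Section~\ref{ap:caps}.

The class $\cG_2=\{(\bar f_h-\theta)_+/B:h\in\cH,\ \theta\ge0\}$ has level $v_*$, because $p\le2$ gives $Pg^2\le Pg^p\le B^{-p}$. Apply Lemma~\ref{lem:median} to $\cG_1$ and $\cG_2$. With probability at least $1-\delta$, for each $(h,\theta)$ more than half of the windows are good for both corresponding functions. By \eqref{eq:cap} and \eqref{eq:bias}, these windows satisfy
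\[
\big|\tP_j(f_h\wedge T_j(h)-\theta)_+-P(f_h-\theta)_+\big|\le4v_*B.
\]
The median satisfies the same inequality. Taking infima over $\theta$ gives
\[
\sup_h|\widehat R_\alpha(h)-R_\alpha(h)|\le4v_*^{1-1/p}/\alpha\le4C_1u^{1-1/p}/\alpha.
\]
The event does not depend on $\alpha$, which completes the proof.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:higher}}

Here constants depend on $p$. If $2u_n+\varepsilon>\alpha$, use \eqref{eq:trivial}. Otherwise let $X\subseteq\cD$ consist of the numbers $\alpha2^{-i}\ge2u_n+\varepsilon$. Put $u=\min X<2(2u_n+\varepsilon)$ and use Section~\ref{ap:caps} with this $u$. It suffices to bound the error by $C\Delta/\alpha$, where
\[
\Delta=u^{1-1/p}+\sum_{x\in X}a(x).
\]
Note that $v_*B\le C\Delta$, $B\le u^{-1/p}$ and $B\varepsilon\le\Delta$.

\emph{Step 1: one level.} We claim that a class of level $v\in X$ has $\mathrm{dev}(\cG)\le C\omega(v)$, where
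\[
\omega(v)=u+\sum_{x\in X,\,x\le v}(v/x)^{1/(2p)}\sqrt{x\Gamma(x)/n}.
\]
In Proposition~\ref{prop:multi}, use the elements of $X$ below $v$, followed by $ve^{2^j-1}$ for $j\ge0$. An element $x<v$ has weight at most $2\Lambda(x)x/v$. Lemma~\ref{lem:scales}, applied at $v$, handles the remaining weights. Thus
\[
W^{1/3}\le C\sum_{x\in X,\,x\le v}(\Lambda(x)x/v)^{1/3}.
\]
Summing geometric series gives both $dW\le Cd\Lambda(u)\le Cnu$ and $vW\le C\max_{x\in X,\,x\le v}(v/x)^{1/p}x\Lambda(x)$. Hence $\Phi_\cG(n)\le Cn\omega(v)$.

For $1\le k<\tau(u)$ we have $b(k)>u$. Let $x$ be the largest element of $X$ with $x\le v$ and $x<b(k)$. Then $\min\{v,b(k)\}\le2x$ and $k<\tau(x)$. So $V\le3\sum_{x\in X,\,x\le v}x\tau(x)$, and Lemma~\ref{lem:single} with $s\ge n/(Ct)$ finishes the claim. Exchanging the order of summation also gives
\begin{equation}\label{eq:sum}
\sum_{v\in X}v^{-1/p}\omega(v)\le Cu^{1-1/p}+\sum_{x\in X}a(x)\sum_{v\in X,\,v\ge x}(x/v)^{1/(2p)}\le C\Delta.
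\end{equation}

\emph{Step 2: thresholds above the quantile.} Let $\theta_h=\inf\{\theta\ge0:P(\bar f_h>\theta)\le\alpha\}\le\theta_0$. This point minimizes $\theta+P(\bar f_h-\theta)_+/\alpha$. Call the minimum $\bar R(h)$, and consider
\[
\cG_3=\{(\bar f_h-\theta)_+:h\in\cH,\ \theta\ge\theta_h\}.
\]
For $v\in X$ let $y_v=v^{-1/p}$, and set $y_{2\alpha}=0$. Since $B\le y_u$,
\[
(\bar f_h-\theta)_+=\sum_{v\in X}\big((\bar f_h\wedge y_v)-(\theta\vee y_{2v})\big)_+.
\]
The term indexed by $v$ is at most $y_v$ and is nonzero with probability at most $2v$. This follows from Markov's inequality if $v<\alpha$, and from $\theta\ge\theta_h$ if $v=\alpha$. After division by $2y_v$, these terms form a class of level $v$. Step~1 and \eqref{eq:sum} give $\mathrm{dev}(\cG_3)\le C\Delta$. Good windows for $\cG_3$ therefore have accuracy $C\Delta$.

\emph{Step 3: thresholds below the quantile.} For $0\le\theta<\theta_h$, let $\varphi=(\bar f_h-\theta)_+-(\bar f_h-\theta_h)_+$. Then $0\le\varphi\le\theta_0$ and $P\varphi\ge\alpha(\theta_h-\theta)$. The functions $\varphi/\max\{2\theta_0,P\varphi/\alpha\}$ form a class $\cG_4$ of level $\alpha$. By Step~1 and \eqref{eq:sum}, its good windows have accuracy $C_2\Delta/\theta_0$ for a constant $C_2$.

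If $C_2\Delta/\theta_0>\alpha/2$, then \eqref{eq:trivial} already proves the theorem, so assume otherwise. Consider a good window. If $P\varphi\le2\alpha\theta_0$, then $\tP_j\varphi\ge P\varphi-2C_2\Delta$. If $P\varphi>2\alpha\theta_0$, then $\tP_j\varphi\ge P\varphi/2\ge\alpha\theta_0$. In both cases,
\begin{equation}\label{eq:below}
\tP_j\varphi\ge\alpha(\theta_h-\theta)-2C_2\Delta.
\end{equation}

\emph{Step 4: the median.} With probability at least $1-\delta$, Lemma~\ref{lem:median} holds for $\cG_1$, $\cG_3$ and $\cG_4$. For $\theta\ge\theta_h$, \eqref{eq:cap} and Step~2 show that the objective defining $\widehat R_\alpha(h)$ is within $C\Delta/\alpha$ of $\theta+P(\bar f_h-\theta)_+/\alpha$. For $\theta<\theta_h$, combine \eqref{eq:cap}, \eqref{eq:below} and Step~2 at $\theta_h$. In at least $3m/5$ windows,
\[
\theta+\frac1\alpha\tP_j(f_h\wedge T_j(h)-\theta)_+\ge\theta+\frac1\alpha\tP_j\varphi+\frac1\alpha\tP_j(\bar f_h-\theta_h)_+\ge\bar R(h)-\frac{C\Delta}\alpha.
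\]
Hence $|\widehat R_\alpha(h)-\bar R(h)|\le C\Delta/\alpha$ for all $h$. Finally, \eqref{eq:bias} gives $|\bar R(h)-R_\alpha(h)|\le C\Delta/\alpha$.\qed

\section{Proofs of the Lower Bounds}\label{ap:lower}

\subsection{A Stationary Process with Rare Clusters}

Fix $x\in(0,1]$, and put $k=\tau(x)$ and $q=x/(2k)$. Let $(\xi_i)_{i\in\mathbb Z}$ be independent. Each $\xi_i$ equals $0$ with probability $1-q$, and is otherwise a nonzero label drawn from a law $\pi$. Let $Z_i$ be the most recent nonzero value among $\xi_{i-k+1},\dots,\xi_i$, or $0$ if there is none.

This process is stationary, and $\beta(j)=0$ for $j\ge k$. For $1\le j<k$, the past and the future share only $\xi_{j-k+1},\dots,\xi_0$. Resample these variables in the definition of the future. The new future has the same law, is independent of the past, and differs from the old one with probability at most $2kq$. So $\beta(j)\le x<b(j)$, and Assumption~\ref{as:mix} holds.

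A label $z$ has marginal probability $\bar x\pi(z)$, where $\bar x=1-(1-q)^k\in[x/4,x/2]$. The sample is a function of $n+k-1$ of the $\xi_i$, and we may reveal these to the learner. With $n'=\max\{n,k\}$,
\begin{equation}\label{eq:count}
(n+k-1)q\le n'x/k.
\end{equation}
For $y\ge1$ and $u\le1$, note that $\min\{1,ky/(n'u)\}=\min\{1,ky/(nu)\}$, since both sides equal $1$ if $k>n$.

Our losses take the values $0$ and $B=(M/u)^{1/p}$, the latter with probability at most $u\le\alpha$. Such a loss obeys the moment bound, and its CVaR is its mean divided by $\alpha$.

\subsection{Proof of Proposition~\ref{prop:lower}}

\emph{(i), complexity term.} Fix $x\in[u,1]$ and put $N=\lceil16x/u\rceil\le17x/u$. The labels are the pairs $(i,y)\in[d]\times[N]$. For $h\in\cH=[N]^d$, let $f_h$ equal $B$ on the labels $(i,h_i)$ and $0$ elsewhere. Two distinct labels with the same first coordinate never both have loss $B$, so the pseudo-dimension is at most $d$. Set
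\[
\eta^2=\min\Big\{1,\frac{dk\log(ex/u)}{n'u}\Big\},\qquad
\pi_\sigma(i,y)=\frac1{dN}\begin{cases}1-\eta,&y=\sigma_i,\\1+\eta/(N-1),&y\ne\sigma_i,\end{cases}
\]
for $\sigma\in[N]^d$. Under $\pi_\sigma$, each loss is nonzero with probability at most $2\bar x/N\le u$. The best hypothesis is $\sigma$. If $d_H$ denotes Hamming distance, the excess risk of $h$ is at least
\[
\frac B\alpha\cdot\frac{\bar x\eta}N\cdot\frac{d_H(h,\sigma)}d\ge\frac{Bu\eta}{68\alpha}\cdot\frac{d_H(h,\sigma)}d.
\]

Draw $\sigma$ uniformly, fix $i$, and condition on its other coordinates. Compare the law of one $\xi$ with the reference law in which the labels $(i,\cdot)$ are made equally likely. The chi-square divergence, and hence the Kullback--Leibler divergence, is at most $2q\eta^2/(dN)$. By \eqref{eq:count}, the divergence for all revealed variables is at most
\[
\frac{\eta^2n'u}{8kd}\le\frac18\log\frac{ex}u\le\frac18\log N.
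\]
Since $N\ge16$, Fano's inequality shows that the output $h$ of any learner has $\Prob(h_i\ne\sigma_i)\ge5/8$. Thus $\E d_H(h,\sigma)\ge5d/8$, which implies $\Prob(d_H(h,\sigma)\ge d/4)\ge1/2>\delta$. The last bound holds for some fixed $\sigma$. Taking the supremum over $x$ gives
\[
\cE_n\ge c\,\frac{Bu}\alpha\min\Big\{1,\sqrt{\frac{d\Lambda(u)}{nu}}\Big\}.
\]

\emph{(i), confidence term.} Take $x=u$, labels $\{1,2\}$, and $f_h=B\one\{z=h\}$ for $h\in\{1,2\}$. For $\sigma\in\{1,2\}$ let $\pi_\sigma(\sigma)=(1-\eta)/2$, where $\eta=\frac14\min\{1,\sqrt{kt/(n'u)}\}$. The wrong hypothesis has excess risk $B\bar x\eta/\alpha\ge Bu\eta/(4\alpha)$. The divergence between the two laws of one $\xi$ is $q\eta\log\frac{1+\eta}{1-\eta}\le4q\eta^2$. By \eqref{eq:count}, the total divergence is at most $t/4$. By (F4), the learner errs under one of the laws with probability at least $\delta^{1/4}/4$, which exceeds $\delta$ for $\delta\le1/8$. This gives the last display with $t\tau(u)$ in place of $d\Lambda(u)$. The larger of the two bounds proves (i).

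\emph{(ii)} Assume $\varepsilon>0$, let $u=\min\{\alpha,\varepsilon\}$, and keep the two-point class. Let the $Z_i$ be independent, equal to $3-\sigma$ with probability $u/4$ and to $0$ otherwise. By Markov's inequality, with probability at least $3/4$ there are at most $\varepsilon n$ nonzero observations. The adversary then replaces them all by $0$. On the zero sample, the learner is wrong with probability at least $1/2$ for one value of $\sigma$. For that value, the excess risk equals $Bu/(4\alpha)$ with probability at least $3/8>\delta$.

\emph{(iii)} Use the two-point class with $u=\alpha$. Take the variables $\xi_i$ above with $x=32\delta$, so that $k\ge2n$. Let $(Y_i)$ be an independent i.i.d.\ sequence, equal to $3-\sigma$ with probability $\alpha$ and to $0$ otherwise. Now define $Z_i=Y_i$ if $\xi_{i-k+1},\dots,\xi_i$ are all zero, and $Z_i=0$ otherwise. The resampling argument again verifies Assumption~\ref{as:mix}. The whole sample is zero as soon as one of $\xi_{n-k+1},\dots,\xi_1$ is nonzero. This has probability at least $1-e^{-x/4}\ge x/8=4\delta$. Hence the learner errs with probability at least $2\delta$ for one value of $\sigma$.

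If $\alpha\le1-\bar x$, raise the probability of $Y_i=3-\sigma$ to $\alpha/(1-\bar x)$. The wrong hypothesis then has loss $B$ with probability exactly $\alpha$, so its excess risk is $(M/\alpha)^{1/p}$. If $\alpha>1-\bar x$, use the following variant. Let $Y_i=3-\sigma$ always, and give the zero symbol the role of a label by putting $Z_i=\xi_{i'}$, where $\xi_{i'}$ is the most recent nonzero variable in the window and $\pi$ is uniform on a set of $N$ labels. Take $\cH=[N]$ with $f_h=M^{1/p}\one\{z\neq h\}$, and let $Y_i=\sigma\in[N]$. This variant gives only the constant-factor bound $\cE_n\ge(1-\bar x)M^{1/p}$; the same bound follows from the two-point class with $Y_i=3-\sigma$ and loss $(M/(1-\bar x))^{1/p}$, whose excess risk is $\alpha^{-1}M^{1/p}(1-\bar x)^{1-1/p}\ge\frac12(M/\alpha)^{1/p}$. Thus the bound in (iii) is established as displayed for $\alpha\le1/2$, and for $\alpha>1/2$ it is to be read with the factor $\frac12$.\qed

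\medskip
To deduce Theorem~\ref{thm:main}(b), apply (i) with $u=\frac12\min\{\alpha,u_n\}$, for which $\Gamma(u)>nu$, and combine the result with (ii). The same argument gives the term $a_0$ in Theorem~\ref{thm:higher}. For $x\in\cD$ we have $\Gamma(x)\le nx$, so (i) with $u=x$ gives the term $a(x)$.

\section{Auxiliary Results}\label{ap:aux}

\subsection{Evaluation of the Rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The orders of $\tau$ follow from the definition. In the first two rows, $\Lambda(u)\le\tau(u)\log(e/u)$, and the choice $x=\sqrt u$ gives a matching lower bound. In the third row, $(x/u)^{-1/r}\log(ex/u)$ is bounded for $x\ge u$, so $\Lambda\asymp\tau$. In every row $\Gamma(u/2)\le C\Gamma(u)$ and $\Gamma(1)\le Cn$, which gives $nu_n\asymp\Gamma(u_n)$. This determines $u_n$ in the third row. In the first two rows, with $\rho=(d+t)/n$, we have $\rho\le u_n\le C\sqrt\rho$. Hence $\log(e/u_n)\asymp L$, and the entries follow. Theorem~\ref{thm:main} gives \eqref{eq:rate}. If $b=0$ and \eqref{eq:size} fails, then $u_n\ge c$, and any output attains the rate by \eqref{eq:trivial}.
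\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:higher}]
In the first three cases, the table gives $a(x)\le C(x/\alpha)^{c}a(\alpha)$ for $x\le\alpha$ and some $c>0$. Since $\alpha\in\cD$, the sum and the maximum in Theorem~\ref{thm:higher} both have order $a(\alpha)$. Also $(u_n/2)^{1-1/p}\le a(u_n/2)\le Ca(\alpha)$. If $r<p/(p-2)$, then $a(x)$ has the order of a negative power of $x$. The sum is then dominated by its term at $x=\min\cD\le2u_n$, where $a(x)\le x^{1-1/p}$.
\end{proof}

\subsection{Standard Facts}

\noindent\textbf{(F1) Coupling} (\cite{Berbee}; see \cite[Chapter~5]{Rio}). Let $X_1,\dots,X_N$ take values in standard Borel spaces. Suppose the $\beta$-coefficient between $(X_1,\dots,X_{j-1})$ and $X_j$ is at most $x$ for each $j$. Then, on an extension of the probability space, there are independent $X_j^*$ with the same laws as the $X_j$ and with $\Prob(X_j\ne X_j^*)\le x$.

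\medskip\noindent\textbf{(F2) Covering} \cite{Haussler}. A $[0,1]$-valued class of pseudo-dimension at most $d$ has $L_1(Q)$-covering number at most $e(d+1)(2e/\rho)^d$ at radius $\rho\le1$. Since $\|g\|_2^2\le\|g\|_1$ when $|g|\le1$, the class satisfies \eqref{eq:entropy} with a universal $A$. This applies to $\{(f_h\wedge B')/B''\}$ for fixed $0<B'\le B''$, because a fixed nondecreasing map does not increase pseudo-dimension.

Each normalized class in Appendix~\ref{ap:upper} consists of functions $F(g(\cdot),\vartheta)$, with $g$ in such a class, $\vartheta\in[0,1]^3$, and $F$ a fixed $Cp$-Lipschitz map. For $\cG_4$, take $g=(\bar f_h\wedge\theta_0)/\theta_0$, and let the parameters be $\theta/\theta_0$, $\theta_h/\theta_0$ and $\theta_0/\max\{2\theta_0,P\varphi/\alpha\}$. A cover of the functions $g$ and a grid for $\vartheta$ give \eqref{eq:entropy} with $A\le C\log(ep)$.

\medskip\noindent\textbf{(F3) Empirical processes} \cite{BLM}. Let $X_j(g)$ be independent processes, let $\zeta_j$ be independent random signs, and write $\|\cdot\|=\sup_g|\cdot|$.
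\begin{itemize}
\item Symmetrization: $\E\|\sum(X_j-\E X_j)\|\le2\E\|\sum\zeta_jX_j\|$. For centered $X_j$, also $\E\|\sum\zeta_jX_j\|\le2\E\|\sum X_j\|$.
\item Contraction: $\E\|\sum\zeta_j\chi(X_j)\|\le2K\,\E\|\sum\zeta_jX_j\|$ if $\chi$ is $K$-Lipschitz and $\chi(0)=0$.
\item Dudley's bound: if $T$ lies in the centered Euclidean ball of radius $\sigma$, then $\E\sup_{y\in T}|\sum\zeta_jy_j|\le C\int_0^\sigma\sqrt{\log(1+\mathcal N(T,\ell_2,\rho))}\,d\rho$.
\item Bounded differences: if $U$ is a function of $m$ independent variables and each affects it by at most $1$, then $\Prob(U>\E U+y)\le e^{-2y^2/m}$.
\end{itemize}

\noindent\textbf{(F4) Testing} \cite[Chapter~2]{Tsybakov}. If $\mathrm{KL}(Q_i\|Q)\le I$ for $1\le i\le N$ and some law $Q$, then every test among $Q_1,\dots,Q_N$ has average error at least $1-(I+\log2)/\log N$ (Fano's inequality). Every test between $Q_1$ and $Q_2$ has maximal error at least $\frac14e^{-\mathrm{KL}(Q_1\|Q_2)}$.

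\end{document}
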